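# A Centred Cyclic Proximal Point Algorithm in Hadamard Spaces of Finite Packing Dimension and the Generalized Fermat–Torricelli Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a sum $f=f_1+\dots+f_m$ of convex functions on a Hadamard space through the resolvents of its summands. When the space has finite packing dimension $s$ and geometric dimension $D$, we add a centring step to the inexact cyclic proximal point algorithm. Its output converges linearly to a minimizer of $f$ if, near that minimizer, $\partial f$ is Hölder metrically subregular and all summands but one are Lipschitz. The summands need not have a common minimizer, the solution need not be unique, and the space need not be locally compact. Under ordinary metric subregularity the error after $n$ sweeps is $O(e^{-cn/((D+1)(s+1))})$, where $c>0$ is an absolute constant. Fermat–Torricelli problems with two convex sets show that, for $3\le D\le s$, no deterministic method improves the worst-case order of this exponent. They also show that finite packing dimension cannot be replaced by compactness and finite geometric dimension. The rates count resolvent evaluations; we make no efficiency claim for the centring step.

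**Keywords:** Hadamard space, cyclic proximal point algorithm, metric subregularity, centre point, packing dimension, generalized Fermat–Torricelli problem.

**Mathematics Subject Classification 2020:** 49J53, 65K10, 90C25, 90C60

## 1 Introduction

A Fermat–Torricelli point balances the attraction of several sites, and it often coincides with none of them. The same is true when the sites are convex sets and the distances are measured after applying a mapping, as in [24] for Hilbert spaces and in [17] for Hadamard spaces. These problems have the form

$$\min_{x\in X} f(x),\qquad f=f_1+\dots+f_m, \tag{1.1}$$

and a solution need not minimize any one summand. We ask when the resolvents $J_r^{f_i}$ of the summands suffice to solve (1.1) at a linear rate.

The proximal point algorithm [25] was brought to Hadamard spaces by Bačák [1]. Its inexact cyclic splitting version (SPPA) is

$$y_n=J_{r_n}^{f_m}\circ\dots\circ J_{r_n}^{f_1}(x_n),\qquad d(x_{n+1},y_n)\le\delta_n\,d(x_{n+1},x_n). \tag{1.2}$$

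Under Lipschitz assumptions and with suitable vanishing steps, the exact iteration converges in locally compact spaces [2, 21] and converges weakly in general [22]. The estimates available for it and for related stochastic methods are sublinear [13, 21, 23]. Linear rates are known for a single subregular operator on a Hadamard manifold [28], for summands with a common minimizer under a subregularity condition on the composed map [18], and for sharp Euclidean problems [19].

Put $C=\operatorname{argmin}f$ and $C_m=\operatorname{argmin}f_m$. The main theorem of Kundu, Paul and Choudhury [17, Theorems 6.3 and 6.5] asserts that (1.2) converges linearly to a point of $C$ when $\inf r_n>0$, $\delta_n\to0$, and, on a set containing the $y_n$,

$$\partial f_m\text{ is metrically subregular},\qquad d(\cdot,C)\le c\,d(\cdot,C_m). \tag{1.3}$$

The second condition is restrictive: on that set, every minimizer of the last summand must already solve (1.1). Moreover, the proof uses that points of $C$ minimize every summand, and without this assumption the statement fails (Example 7.1). The natural hypothesis for (1.1) is subregularity of $\partial f$ itself. Under that hypothesis, however, (1.2) can be sublinear for every choice of steps (Example 7.2), so the iteration has to be modified.

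We prove three results.

1. **Linear convergence under subregularity of the sum** (Theorem 4.3, the main result). Let $X$ have geometric dimension at most $D$ and packing dimension at most $s<\infty$. We keep the cyclic sweep, but start it at a centre of a finite set of candidate points. Suppose that $f_1,\dots,f_{m-1}$ are Lipschitz and $\partial f$ is metrically subregular near the solution $\bar x$ closest to the initial point. Then the output after $n$ sweeps satisfies
$$d(u_n,\bar x)\le K\exp\Big(-\frac{n}{104(D+1)(s+1)}\Big).$$
Only $K$ depends on $m$, the modulus and the Lipschitz constants. Hölder subregularity also gives a linear rate. Without any subregularity, the values still converge linearly.

2. **A matching lower bound** (Theorem 6.3). For $3\le D\le s$, the worst-case order $1/(Ds)$ of the exponent is optimal among deterministic methods. There is also a compact Hadamard space of geometric dimension three in which no such method converges linearly on all subregular problems.

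3. **A corrected theorem for (1.2) in arbitrary Hadamard spaces** (Theorem 3.3). An error bound replaces (1.3), and the superlinear assertion no longer needs a unique solution. This part is elementary.

Discarding candidates by a cut through a centre is a classical idea [20]. Cuts along the bisector of a point and its image were used for fixed points in [27, 6], and with a centre point theorem for $\ell_p$ norms by Haslebacher, Lill, Schnider and Weber [14]. Our elimination argument follows this pattern. The closest nonlinear result is that of Rusciano [26], who obtains linear convergence of values on Hadamard manifolds from subgradients of the whole objective. Cutting-plane methods also exist for cubical complexes [11] and locally symmetric manifolds [30], and metric centre points are studied through Helly numbers in [31]. We have no manifold or cell structure, and we obtain centres by applying a theorem of Karasev [15] to the barycentre map. To our knowledge, results 1 and 2 are new.

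Section 2 collects the tools, and Section 3 treats iteration (1.2). Section 4 proves the main theorem, which Section 5 applies to the generalized Fermat–Torricelli problem. Section 6 proves the lower bound, and Section 7 gives the two examples mentioned above.

## 2 Preliminaries

Throughout, $(X,d)$ is a Hadamard space, that is, a complete CAT(0) space, and $B(x,\delta)$ is a closed ball. The class of proper, convex, lower semicontinuous functions is denoted by $\Gamma_0$. We assume that $f_1,\dots,f_m\in\Gamma_0$, that $f$ is proper and that $C\ne\emptyset$. We write $f^*=\min f$. Standard facts about Hadamard spaces can be found in [3, 4].

### 2.1 Resolvents and Metric Projection

For $h\in\Gamma_0$ and $r>0$, the point $y=J_r^h(x)$ is the minimizer of $h+\frac1{2r}d^2(x,\cdot)$. Strong convexity of this function gives

$$d^2(y,z)+d^2(x,y)+2r\big(h(y)-h(z)\big)\le d^2(x,z)\qquad(z\in\operatorname{dom}h). \tag{2.1}$$

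In particular, the projection onto a nonempty closed convex set $Q$ satisfies

$$d^2(P_Qx,z)\le d^2(x,z)-d^2(x,Q)\qquad(z\in Q). \tag{2.2}$$

The resolvent of $d(\cdot,Q)$ moves $x$ towards $P_Qx$ by the distance $\min\{r,d(x,Q)\}$.

### 2.2 Subdifferentials

As in [17], $\partial h$ is the tangent-cone subdifferential of [5]. We use two of its properties:

- if $x^*\in\partial h(x)$, then $h(z)\ge h(x)-\|x^*\|\,d(x,z)$ for all $z$;
- if $y=J_r^h(x)$, then $\partial h(y)$ contains an element of norm $d(x,y)/r$.

**Definition 2.1.** Let $\gamma\in(0,1]$. The operator $\partial h$ is *$\gamma$-subregular* on $U\subseteq X$ if, for some $\mu>0$,
$$d(x,\operatorname{argmin}h)\le\mu\|x^*\|^\gamma\qquad(x\in U,\ x^*\in\partial h(x)).$$
The case $\gamma=1$ is metric subregularity.

By the first property, quadratic growth $h-\min h\ge\alpha\,d^2(\cdot,\operatorname{argmin}h)$ on $U$, with $\alpha>0$, implies metric subregularity on $U$. We also need the familiar converse.

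**Lemma 2.2.** *Let $h\in\Gamma_0$ have a minimizer, and let $U$ be $X$ or a ball centred at a minimizer. If $\partial h$ is $\gamma$-subregular on $U$, then $h-\min h\ge\alpha\,d(\cdot,\operatorname{argmin}h)^{1+1/\gamma}$ on $U$ for some $\alpha>0$.*

*Proof.* Let $x\in U$, $e=d(x,\operatorname{argmin}h)$ and $E=h(x)-\min h$. We may assume $0<E<\infty$. Put $r=e^2/(8E)$ and $y=J_r^h(x)$. Then $y\in U$ by (2.1), and $d^2(x,y)\le2rE=e^2/4$. Hence
$$e/2\le d(y,\operatorname{argmin}h)\le\mu\big(d(x,y)/r\big)^\gamma\le\mu(4E/e)^\gamma .$$
The claim follows with $\alpha=\frac14(2\mu)^{-1/\gamma}$. $\square$

### 2.3 Dimensions

The *geometric dimension* $\dim X$ is the supremum of the covering dimensions of the compact subsets of $X$ [16]. The *packing dimension* $\dim_PX$ is the infimum of those $s$ for which $X$ is a countable union of sets of upper box dimension at most $s$ [8]. Covering dimension is at most Hausdorff dimension [9, Chapter VII], which is at most packing dimension. Thus $\dim X\le\dim_PX$.

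Both numbers equal $D$ for a $D$-dimensional Hadamard manifold. The same holds for a complete CAT(0) polyhedral complex of dimension $D$ with countably many cells, which need not be locally compact.

**Lemma 2.3.** *Let $\dim_PX\le s$, $a\in X$ and $1\ge\rho_k\downarrow0$. There are nonempty finite sets $Z_k\subseteq B(a,k)$ with $|Z_k|\le\rho_k^{-(s+1)}$ such that every $z\in X$ satisfies $d(z,Z_k)\le\rho_k$ for all large $k$.*

*Proof.* Write $X=\bigcup_jE_j$, where $E_j$ has a $\rho$-net of at most $A_j\rho^{-s-1/2}$ points for each $\rho\le1$. Let $j(k)$ be the largest $j\in\{0,\dots,k\}$ with
$$1+(A_1+\dots+A_j)\rho_k^{-s-1/2}\le\rho_k^{-s-1}.$$
Then $j(k)\to\infty$. Let $Z_k$ consist of $a$ and those points of the $\rho_k$-nets of $E_1,\dots,E_{j(k)}$ that lie in $B(a,k)$. $\square$

### 2.4 Centres

Let $Z\subseteq X$ be finite and let $(t_z)$ be probability weights on it. Their barycentre is the minimizer of $\sum_zt_zd^2(\cdot,z)$. It depends continuously on the weights and lies in the closed convex hull of $Z$; see [3] or [12, Theorem 6.3].

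**Theorem 2.4** (Karasev [15, Theorem 1.1]). *Let $j\ge1$. Under a continuous map from a simplex with $(D+1)(j-1)+1$ vertices to a metric space of covering dimension at most $D$, the images of all faces with $D(j-1)+1$ vertices have a common point.*

**Definition 2.5.** Fix an integer $D\ge\dim X$, and let $\rho\ge0$. A point $x$ is a *$\rho$-centre* of a finite set $Z$ if
$$\big|\{z\in Z:\ d(y,z)<d(x,z)-\rho\}\big|\le\frac{D}{D+1}|Z|\qquad\text{for every }y\in X.$$

Every point within distance $\rho$ of a $0$-centre is a $\rho$-centre.

**Lemma 2.6.** *Every nonempty finite set $Z$ has a $0$-centre in its closed convex hull.*

*Proof.* Put $j=\lceil|Z|/(D+1)\rceil$ and choose $Z'\subseteq Z$ with $(D+1)(j-1)+1$ points. The barycentre map of $Z'$ has a compact image, so Theorem 2.4 applies. It gives a point $x$ that is a barycentre of every subset of $Z'$ with $D(j-1)+1$ points.

Suppose that $S=\{z\in Z:d(y,z)<d(x,z)\}$ has more than $\frac D{D+1}|Z|$ points for some $y$. Then $|Z\setminus S|\le j-1$, so $S$ contains one of these subsets. Thus $x$ minimizes $\sum_zt_zd^2(\cdot,z)$ for some weights supported in $S$. But $y$ gives a smaller value, a contradiction. $\square$

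## 3 Split Error Bounds and the Inexact Cyclic SPPA

A sweep evaluates the summands at different points, and the following condition takes this into account. For $w=(w_1,\dots,w_m)$ put $\Delta(w)=\sum_{i=2}^md(w_{i-1},w_i)$.

**Definition 3.1.** Let $p,\nu\ge1$. A *split error bound of order $(p,\nu)$* holds on $W\subseteq X^m$ if, for some $\alpha>0$ and $L\ge0$,

$$\sum_{i=1}^mf_i(w_i)-f^*+L\,\Delta(w)^\nu\ \ge\ \alpha\,d(w_m,C)^p\qquad(w\in W). \tag{3.1}$$

**Lemma 3.2.** *Let $U$ be $X$ or a ball centred at a point of $C$.*

*(i) If $f_1,\dots,f_{m-1}$ are finite and Lipschitz on $U$, then for some $L\ge0$,*
$$\sum_{i=1}^mf_i(w_i)+L\,\Delta(w)\ge f(w_m)\qquad(w\in U^m). \tag{3.2}$$
*If $\partial f$ is also $\gamma$-subregular on $U$, a split error bound of order $(1+1/\gamma,1)$ holds on $U^m$.*

*(ii) If the $f_i$ have a common minimizer and (1.3) holds on $U$, then (3.1) holds on $X^{m-1}\times U$ with $p=2$ and $L=0$.*

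*Proof.* (i) Let $L$ be the sum of the Lipschitz constants and use $d(w_i,w_m)\le\Delta(w)$. Then apply Lemma 2.2 to $f$.

(ii) Here $f^*=\sum_i\min f_i$ and $C\subseteq C_m$. Hence $\sum_if_i(w_i)-f^*\ge f_m(w_m)-\min f_m$. Apply Lemma 2.2 to $f_m$, and then the inequality in (1.3). $\square$

When $\nu=p\le2$, iteration (1.2) needs no modification. By Lemma 3.2(ii), part (a) below corrects and extends [17, Theorem 6.3] for such sets $U$; compare also [18]. Part (b) uses the geometrically decreasing steps of [10, 19].

**Theorem 3.3.** *Let $X$ be any Hadamard space and $U\subseteq X$. Suppose that (3.1) holds on $X^{m-1}\times U$ with $\nu=p\in[1,2]$. Let $\{x_n\},\{y_n\}$ satisfy (1.2), with $y_n\in U$ for all $n$.*

*(a) Let $p=2$, $\inf r_n>0$, $2mLr_n\le1$ and $\delta_n\to0$. Then $\{x_n\}$ converges linearly to a point of $C$. The convergence is superlinear if $L=0$ and $r_n\to\infty$.*

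*(b) Let $p<2$. There are $\theta,\delta>0$ and $q\in(0,1)$, depending only on $m,p,\alpha,L$, with the following property. If $R>d(x_0,C)$, $r_n=(\theta Rq^n)^{2-p}$ and $\delta_n\le\delta$, then $\{x_n\}$ converges to a point of $C$ with error $O(q^n)$.*

*Proof.* Let $w$ be the tuple of points produced in sweep $n$, and let $z=P_Cx_n$. Sum (2.1) over the sweep. The Cauchy–Schwarz inequality and (3.1) give

$$d^2(y_n,z)+2\alpha r_nd(y_n,C)^p\le d^2(x_n,C)+2r_nL\Delta(w)^p-\Delta(w)^2/m. \tag{3.3}$$

Also, $d(x_{n+1},x_n)\le2d(x_n,y_n)$ whenever $\delta_n\le\frac12$.

(a) The right side of (3.3) is at most $d^2(x_n,C)$. Hence, for large $n$, we have $d(x_{n+1},x_n)\le4d(x_n,C)$ and
$$d(x_{n+1},C)\le q_nd(x_n,C),\qquad q_n=4\delta_n+(1+2\alpha r_n)^{-1/2}.$$
Since $\limsup q_n<1$, summing the steps gives a limit $x^*\in C$ and a constant $K$ with $d(x_n,x^*)\le Kd(x_n,C)$ for large $n$. This proves linear convergence. It also gives $d(x_{n+1},x^*)\le Kq_nd(x_n,x^*)$, which proves the last assertion.

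(b) Put $K=\sup_{t\ge0}(2Lt^p-t^2/m)$. Choose $\theta>0$ with $K\theta^2\le3$ and $K\theta^p<2\alpha$. The equation $t^2+2\alpha\theta^{2-p}t^p=1+K\theta^2$ then has a unique positive root $q_0$, and $q_0<1$. Set $\delta=(1-q_0)/12$, $q=(1+q_0)/2$ and $R_n=Rq^n$.

Suppose that $d(x_n,C)\le R_n$. By scaling, the right side of (3.3) is at most $(1+K\theta^2)R_n^2$. Thus $d(y_n,C)\le q_0R_n$ and $d(y_n,z)\le2R_n$. It follows that $d(x_{n+1},x_n)\le6R_n$ and $d(x_{n+1},C)\le(q_0+6\delta)R_n=R_{n+1}$. Induction and summation of the steps finish the proof. $\square$

In Lemma 3.2(i), subregularity of the sum gives the order $(2,1)$, which Theorem 3.3 does not cover. We now treat every order $(p,1)$.

## 4 Centred Cyclic SPPA and Linear Convergence

In this section $\dim X\le D$ and $\dim_PX\le s<\infty$. Fix an initial point $a\in X$ and put
$$\bar x=P_Ca,\qquad R=d(a,C),\qquad H=(D+1)(s+1).$$
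The algorithm runs in stages $k=1,2,\dots$, with parameters
$$r_k=e^{-2^k},\qquad\tau_k=\sqrt{r_k},\qquad\rho_k=r_k^3$$
and the sets $Z_k$ of Lemma 2.3. None of these parameters or sets depends on the $f_i$.

Stage $k$ uses the Tikhonov term $f_0=\frac{\tau_k}2d^2(\cdot,a)$, whose resolvent is a step along the geodesic to $a$. The *sweep* from $x$ and its *score* are

$$w_{-1}=x,\quad w_i=J_{r_k}^{f_i}(w_{i-1})\quad(0\le i\le m),\qquad V(x)=\sum_{i=0}^m\Big(f_i(w_i)+\frac{d^2(w_{i-1},w_i)}{2r_k}\Big).$$

Thus the score is the sum of the optimal values of the proximal subproblems.

**Algorithm (stage $k$).** Set $Z=Z_k$. While $Z\ne\emptyset$, repeat the following steps.

1. Choose a $\rho_k$-centre $x\in B(a,k)$ of $Z$.
2. Perform the sweep from $x$ inexactly, obtaining $\tilde y$ and $\tilde V$ with $d(\tilde y,w_m)\le\rho_k$ and $|\tilde V-V(x)|\le r_k$.
3. Replace $Z$ by $\{z\in Z:\ d(\tilde y,z)<d(x,z)-\rho_k\}$.

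The stage returns a point $\tilde y$ whose $\tilde V$ is smallest in that stage.

Step 1 is possible by Lemma 2.6. The *output after $n$ sweeps*, denoted by $u_n$, is the point returned by the last completed stage, or $a$ if no stage has been completed. We write $\hat u_n$ for the exact endpoint $w_m$ of the sweep that produced $u_n$.

**Lemma 4.1.** *Stage $k$ has at most $3H2^k+1$ sweeps. For all large $k$, the sweep it selects satisfies*
$$V(x)\le f^*+\tfrac12\tau_kR^2+3r_k. \tag{4.1}$$

*Proof.* Each pass multiplies $|Z|$ by at most $D/(D+1)\le e^{-1/(D+1)}$. Hence there are at most $(D+1)\log|Z_k|+1\le3H2^k+1$ passes.

Put $F=f^*+\frac12\tau_kR^2$. Summing (2.1) with $z=\bar x$ gives
$$d^2(w_m,\bar x)\le d^2(x,\bar x)-2r_k\big(V(x)-F\big). \tag{4.2}$$
Let $k$ be so large that $4r_k(k+R)\le1$ and some $z\in Z_k$ has $d(z,\bar x)\le\rho_k$. Suppose that every sweep of the stage has $V(x)>F+r_k$. Since $d(x,\bar x)\le k+R$, inequality (4.2) gives
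$$d(x,\bar x)-d(w_m,\bar x)>\frac{r_k^2}{k+R}\ge4\rho_k .$$
Consequently,
$$d(\tilde y,z)\le d(w_m,\bar x)+2\rho_k<d(x,\bar x)-2\rho_k\le d(x,z)-\rho_k .$$
So $z$ is never discarded, although the stage ends with $Z=\emptyset$. Therefore some sweep has $V(x)\le F+r_k$. Selecting by inexact scores loses at most $2r_k$. $\square$

The centres may lie far from $\bar x$. The next lemma shows that hypotheses near $\bar x$ nevertheless suffice.

**Lemma 4.2.** *Let $\delta>0$, $L\ge0$ and $\Phi:X\to[0,\infty]$, with $\Phi(\bar x)=0$, satisfy*
$$\sum_{i=1}^mf_i(w_i)-f^*+L\Delta(w)\ge\Phi(w_m)\qquad\big(w\in B(\bar x,\delta)^m\big). \tag{4.3}$$
*Assume that*
$$\omega(\varepsilon):=\sup\{d(u,\bar x):\ \Phi(u)\le\varepsilon,\ d^2(u,a)\le R^2+\varepsilon\}\to0\qquad(\varepsilon\downarrow0).$$
*Then there is a constant $K$ such that, for all large $k$, the sweep selected in stage $k$ satisfies $\Phi(w_m)\le K\tau_k$ and $d(w_m,\bar x)\le\omega(K\tau_k)$.*

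*Proof.* Write $r=r_k$ and $\tau=\tau_k$. Let $W_k$ be the set of all $(w_0,\dots,w_m)\in X^{m+1}$ with
$$\sum_{i=0}^mf_i(w_i)+\frac1{2r}\sum_{i=1}^md^2(w_{i-1},w_i)\le f^*+\frac\tau2R^2+3r .$$
This set is convex, because the metric is jointly convex. It contains $(\bar x,\dots,\bar x)$. For large $k$ it contains the selected sweep, by (4.1).

First take $w\in W_k$ with all coordinates in $B(\bar x,\delta)$, and put $\ell=\sum_{i=1}^md(w_{i-1},w_i)$. We have
$$\sum_{i=1}^m d^2(w_{i-1},w_i)\ge\frac{\ell^2}m,\qquad L\ell\le\frac{\ell^2}{4mr}+mL^2r .$$
Together with (4.3) and $r=\tau^2$, these give
$$\Phi(w_m)+\frac{\ell^2}{4m\tau^2}+\frac\tau2\big(d^2(w_0,a)-R^2\big)\le(3+mL^2)\tau^2 .$$
The first two terms are nonnegative, and the third is at least $-\tau R^2/2$. Since $d(w_0,w_m)\le\ell$, there is a constant $K$, independent of $k$ and $w$, such that
$$\Phi(w_m)\le K\tau,\qquad\ell\le K\tau,\qquad d^2(w_m,a)\le R^2+K\tau. \tag{4.4}$$
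Hence $\max_id(w_i,\bar x)\le\omega(K\tau)+K\tau$, which is less than $\delta$ for large $k$.

For such $k$, no element of $W_k$ has $\max_id(w_i,\bar x)=\delta$. Every element of $W_k$ is joined to $(\bar x,\dots,\bar x)$ by a geodesic in $W_k$, so none has a larger maximum either. Thus (4.4) holds on all of $W_k$. $\square$

**Theorem 4.3.** *Let $X$ be a Hadamard space with $\dim X\le D$ and $\dim_PX\le s<\infty$, and put $H=(D+1)(s+1)$. Let $f_1,\dots,f_m\in\Gamma_0$ have a proper sum $f$ with $C\ne\emptyset$. Let $\{u_n\}$ be the output of the centred algorithm, and let $\bar x=P_Ca$.*

*(i) If a split error bound of order $(p,1)$ holds on $B(\bar x,\delta)^m$ for some $\delta>0$, then there is a constant $K$ such that*
$$d(u_n,\bar x)\le K\exp\Big(-\frac n{52\,pH}\Big)\qquad(n\ge0).$$

*(ii) If $f_1,\dots,f_{m-1}$ are finite and Lipschitz near $\bar x$, and $\partial f$ is $\gamma$-subregular near $\bar x$, then this estimate holds with $p=1+1/\gamma$.*

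*(iii) Assume only that $f_1,\dots,f_{m-1}$ are finite and Lipschitz near $\bar x$. Then $d(u_n,\bar x)\to0$, and for some $K$ and all large $n$,*
$$d(u_n,\hat u_n)+f(\hat u_n)-f^*\le K\exp\Big(-\frac n{26H}\Big).$$

*Proof.* Let $k\ge1$ be the last stage completed after $n$ sweeps. By Lemma 4.1,
$$n\le\sum_{j=1}^{k+1}(3H2^j+1)\le13H2^k .$$
Therefore
$$d(u_n,\hat u_n)\le\rho_k\le\tau_k\le e^{-n/(26H)}. \tag{4.5}$$

(i) Take $\Phi=\alpha\,d(\cdot,C)^p$, so that (4.3) holds. Let $u$ be admissible in the definition of $\omega(\varepsilon)$, and put $c=P_Cu$. Then $d(u,c)\le(\varepsilon/\alpha)^{1/p}$. By (2.2),
$$d^2(c,\bar x)\le d^2(c,a)-R^2\le\Big(\sqrt{R^2+\varepsilon}+(\varepsilon/\alpha)^{1/p}\Big)^2-R^2=O(\varepsilon^{1/p}).$$
Thus $\omega(\varepsilon)=O(\varepsilon^{1/(2p)})$. Lemma 4.2 and (4.5) give the estimate for large $n$, and enlarging $K$ covers the remaining $n$.

(ii) Combine (i) with Lemma 3.2(i).

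(iii) By (3.2), condition (4.3) holds with $\Phi=f-f^*$. In view of Lemma 4.2 and (4.5), it remains to show that $\omega(\varepsilon)\to0$.

Let $c_\varepsilon$ be the projection of $a$ onto $\{f\le f^*+\varepsilon\}$, and put $R_\varepsilon=d(a,c_\varepsilon)\le R$. For $\varepsilon'<\varepsilon$, (2.2) gives $d^2(c_\varepsilon,c_{\varepsilon'})\le R_{\varepsilon'}^2-R_\varepsilon^2$. Hence $c_\varepsilon$ converges as $\varepsilon\downarrow0$. Its limit lies in $C\cap B(a,R)=\{\bar x\}$, so $R_\varepsilon\to R$. A further application of (2.2) yields
$$\omega(\varepsilon)\le d(c_\varepsilon,\bar x)+(R^2+\varepsilon-R_\varepsilon^2)^{1/2}\to0.\qquad\square$$

**Remark 1.** Step 1 makes no use of the $f_i$, and it can be carried out by a finite search. Fix a sufficiently fine grid of weights. Look for a grid barycentre $x$ of $Z$ such that every $S\subseteq Z$ with $|S|>\frac D{D+1}|Z|$ has a grid barycentre within $\rho_k$ of $x$. The proof of Lemma 2.6 and uniform continuity of the barycentre map show that such a point exists and is a $\rho_k$-centre. This search can be very expensive. As in [14, 26], the theorem bounds the number of evaluations and does not bound the running time.

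## 5 Application to the Generalized Fermat–Torricelli Problem

Let $Y_i$ be arbitrary Hadamard spaces, and let $T_i:X\to Y_i$ be Lipschitz geodesic-preserving maps. Let $Q\subseteq X$ and $Q_{ij}\subseteq Y_i$ be nonempty closed convex sets, and let $a_{ij}>0$. With $\delta_Q$ denoting the indicator function, the problem of [17] is to minimize the finite sum

$$f(x)=\sum_i\sum_ja_{ij}\,d(T_ix,Q_{ij})+\delta_Q(x). \tag{5.1}$$

List the terms of the double sum in any order, and put $\delta_Q$ last.

**Corollary 5.1.** *Suppose that $\dim_PX<\infty$ and that (5.1) has a minimizer. Then $u_n$ converges to the minimizer $\bar x$ nearest to $a$. The points $\hat u_n$ are feasible, and $f(\hat u_n)\to f^*$ linearly. If $\partial f$ is $\gamma$-subregular near $\bar x$ for some $\gamma\in(0,1]$, then $u_n\to\bar x$ linearly.*

*Proof.* All summands except the last are convex and Lipschitz, and the last resolvent is $P_Q$. Apply Theorem 4.3. $\square$

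## 6 Optimality of the Rate

We use the following case of (5.1):

$$f=d(\cdot,Q_1)+d(\cdot,Q_2). \tag{6.1}$$

Call such a problem *regular* if $Q_1\cap Q_2$ is a single point $\bar x$ and $\partial f$ is metrically subregular on all of $X$.

A *deterministic method* knows $X$ and produces points $x_1,x_2,\dots$, where $x_n$ is an arbitrary function of the answers $P_{Q_1}x_j,P_{Q_2}x_j$ for $j<n$. The answers at a point determine the values of both summands there, all their resolvents there, and the optimal values of the proximal subproblems. The outputs of a method are counted among the $x_n$.

The proof uses a resisting oracle [20]. Such oracles were used in negative curvature in [7] and for Euclidean resolvents in [29]. We first hide a point in a polytope, and then join thin copies of that polytope into a tree.

### 6.1 Hiding a Point in a Polytope

Fix an integer $b\ge1$, and put $B=2^b$ and $N=b^2$. Give $\mathbb R^{2b}$ the coordinates $\xi=(\xi_1,\xi_1',\dots,\xi_b,\xi_b')$ and its usual norm, and put $\sigma(\xi)=\sum_i\xi_i$. Let $v_{i,l}$ have $\xi_i=1$, $\xi_i'=l$, and all other coordinates zero. Define
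$$E=\{v_{i,l}:1\le i\le b,\ 1\le l\le B\},\qquad P=\operatorname{conv}(E\cup\{0\}).$$
On $P$ we have $0\le\sigma\le1$ and $\|\xi\|\le2B\sigma(\xi)$. In particular, $\operatorname{diam}P\le4B$.

**Lemma 6.1.** *There are constants $\varepsilon,G_0>0$ and $\kappa\ge4B$, depending only on $b$, and a rule assigning to each tuple $(z_1,\dots,z_N)\in P^N$ a point $v\in E$ and a convex $\kappa$-Lipschitz function $G:P\to[0,\kappa]$, such that:*

*(i) $G(0)=G_0$, $G(v)=0$, $G(\xi)\ge\|\xi-v\|$ and $G(0)-G(\xi)\le\kappa\sigma(\xi)$;*

*(ii) for each $j$, we have $\|z_j-v\|>\varepsilon$, and the restriction of $G$ to $\{\xi\in P:\|\xi-z_j\|\le\varepsilon\}$ depends only on $z_1,\dots,z_j$.*

*Proof.* We maintain integer intervals $I_1,\dots,I_b$, each initially equal to $\{1,\dots,B\}$. At step $j$ write $\zeta=z_j$, and take the first $i$ maximizing $\zeta_i$. Define a linear form $A_j$ as follows, where $c$ is the midpoint of $I_i$.

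- If $|I_i|\ge2$ and $\zeta_i'\ge c\zeta_i$, put $A_j(\xi)=2\xi_i'-(2c-1)\xi_i$ and keep the lower half of $I_i$.
- If $|I_i|\ge2$ and $\zeta_i'<c\zeta_i$, put $A_j(\xi)=(2c+1)\xi_i-2\xi_i'$ and keep the upper half.
- If $|I_i|\le1$, put $A_j(\xi)=\xi_i$ and make $I_i$ empty.

In each case $A_j(z_j)\ge\zeta_i\ge\sigma(z_j)/b$. Also $A_j(v_{i',l})\le0$ for every $i'$ and every $l$ remaining in $I_{i'}$. Emptying all the intervals takes at least $b(b+1)>N$ steps, so some point of $E$ remains at the end. Let $v$ be the first such point.

The function $\psi_j=\max\{1-\sigma,A_j\}$ is convex and $4B$-Lipschitz. It satisfies
$$\psi_j(0)=1,\qquad\psi_j(v)=0,\qquad\psi_j(z_j)\ge\frac1{2b},\qquad0\le\psi_j\le16B^2\ \text{ on }P.$$
Put $M=64bB^2$ and
$$G(\xi)=\max\big\{M^N\psi_1(\xi),\ M^{N-1}\psi_2(\xi),\ \dots,\ M\psi_N(\xi),\ \|\xi-v\|\big\}.$$
This function is $4BM^N$-Lipschitz. Hence (i) and the bound $G\le\kappa$ hold with $G_0=M^N$ and $\kappa=16B^2M^N$.

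Let $\varepsilon=1/(16bB)$. If $\|\xi-z_j\|\le\varepsilon$, then $\psi_j(\xi)\ge1/(4b)$. So $\xi\ne v$ and $M\psi_j(\xi)\ge16B^2$. The $j$-th term of the maximum therefore dominates all later terms at $\xi$, which proves (ii). $\square$

### 6.2 The Lower Bound

**Proposition 6.2.** *Let $1=t_0>t_1>\cdots$ tend to zero, and put $\ell_k=t_k-t_{k+1}$. Assume that $t_k^3\le A\ell_k^2$ for some $A$ and all $k$. There is a compact Hadamard space $X$ with $\dim X=2b+1$ in which every deterministic method has a regular problem (6.1) satisfying*
$$d(x_n,\bar x)\ge t_{\lceil n/b^2\rceil}\qquad(n\ge1).$$
*If $t_k=\beta^k$, then $\dim_PX\le1+\max\{2b,\ b\log4/\log(1/\beta)\}$.*

*Proof.* **Step 1: the space.** Put
$$\varphi_k=\frac{\ell_k}{\kappa t_k},\qquad\lambda_k=\frac{t_k}{1+\kappa\varphi_k}.$$
Then $\kappa\varphi_k\le1$ and $\max\{t_k/2,t_{k+1}\}\le\lambda_k\le1$. A *cell of level $k$* is a copy of $P$ with the Euclidean norm
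$$|\xi|_k=\ell_k\big(\sigma(\xi)^2+\varphi_k^2\|\xi\|^2\big)^{1/2}.$$
Its diameter is at most $2\ell_k$, and $|v|_k\ge\ell_k$ for $v\in E$.

Start with one cell of level $0$. At every point of $E$ in every cell of level $k$, attach a cell of level $k+1$ by its origin. Let $Y$ be the completion of the union in its length metric. Gluing at a point, increasing unions and completion preserve the CAT(0) property [4], so $Y$ is a Hadamard space.

A cell of level $k$ and all its descendants lie within $2t_k$ of its origin. Hence $Y$ is compact and $\operatorname{diam}Y\le4$. The points added by completion form a set $\Omega$, with one point for each infinite chain of successive cells. Each point of $\Omega$ has distance at least $t_k$ from all cells of level less than $k$. It also has distance at least $t_k$ from every point of $\Omega$ whose chain uses a different cell of level $k$. Thus $\Omega$ is closed and zero-dimensional. It is covered by $|E|^k\le4^{bk}$ balls of radius $2t_k$.

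Let $X=Y\times[0,1]$. It is the union of $\Omega\times[0,1]$ and countably many closed polytopes of dimension $2b+1$. The sum and product theorems [9, Chapter III] give $\dim X=2b+1$. The covering of $\Omega$ gives the stated bound on $\dim_PX$.

Since cells meet only at cut points, $Y$ has the following property.

(∗) If $\pi$ is the projection onto a cell, or onto the closure of a chain of cells, and $\pi y\ne\pi y'$, then the geodesic from $y$ to $y'$ passes through $\pi y$ and then $\pi y'$.

**Step 2: convex functions on $Y$.** Choose a tuple in $P^N$ for each $k\ge0$, and let $(v_k,G^{(k)})$ be given by Lemma 6.1. Let $P_0$ be the initial cell, and let $P_{k+1}$ be the cell attached to $P_k$ at $v_k$. This chain has a limit point $\bar y\in\Omega$, and $S=\{\bar y\}\cup\bigcup_kP_k$ is closed and convex. Put
$$c_k=\sum_{j\ge k}\lambda_j\ell_j(1+\varphi_jG_0).$$
These numbers do not depend on the tuples. The $j$-th term lies between $t_j\ell_j/2$ and $t_j\ell_j$, and $2t_j\ell_j\ge t_j^2-t_{j+1}^2$. Therefore $t_k^2/4\le c_k\le t_k^2$.

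Define $g(\bar y)=0$ and
$$g(\xi)=c_{k+1}+\lambda_k\ell_k\big(1-\sigma(\xi)+\varphi_kG^{(k)}(\xi)\big)\qquad(\xi\in P_k).$$
On $P_k$ we have $g(0)=c_k$, $g(v_k)=c_{k+1}$ and $g\le t_{k+1}^2+t_k\ell_k\le t_k^2$. So $g$ is well defined and continuous on $S$. It is $\Lambda$-Lipschitz, where $\Lambda=1+\kappa$. By Lemma 6.1(i),

$$g(\xi)-g(v_k)\ge\lambda_k|\xi-v_k|_k,\qquad g(0)-g(\xi)\le t_k|\xi|_k\qquad(\xi\in P_k). \tag{6.2}$$

Consider a unit-speed geodesic crossing from $P_k$ into $P_{k+1}$. At the junction, the left derivative of $g$ is at most $-\lambda_k$ and the right derivative is at least $-t_{k+1}$. Since $\lambda_k\ge t_{k+1}$ and $g$ is convex on each cell, $g$ is convex on $S$.

Extend $g$ to $Y$ by
$$g(y)=g(P_Sy)+\Lambda\,d(y,S).$$
If $P_Sy\ne P_Sy'$, then by (∗) the slope of $g$ along $[y,y']$ is first $-\Lambda$, then nondecreasing within $[-\Lambda,\Lambda]$, and finally $\Lambda$. If $P_Sy=P_Sy'=z$, the geodesic stays in the branch attached at $z$, where $g=g(z)+\Lambda d(\cdot,z)$. Hence the extension is convex and $\Lambda$-Lipschitz.

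For $\xi\in P_k$ put $e=|\xi-v_k|_k\le2t_k$. Then $d(\xi,\bar y)\le e+2t_{k+1}$, and (6.2) gives
$$g(\xi)\ge(e^2+t_{k+1}^2)/4\ge d^2(\xi,\bar y)/20.$$
Since $d(\cdot,S)\le4$, it follows that $g\ge d^2(\cdot,\bar y)/40$ on $Y$.

**Step 3: regular problems.** Put $\eta=\min\{1/(4\Lambda),\ \varepsilon/(\kappa A)\}$, so that $0\le\eta g\le1$. Define the closed convex sets
$$Q_1=Y\times\{0\},\qquad Q_2=\{(y,h)\in X:\ h\ge\eta g(y)\}.$$
They meet only at $\bar x=(\bar y,0)$. The function $\eta g(y)-h$ is $2$-Lipschitz and nonpositive on $Q_2$. Hence, for $x=(y,h)$, we have $\eta g(y)\le2f(x)$ and $h^2\le h\le f(x)$. Thus
$$d^2(x,\bar x)\le(80/\eta+1)f(x).$$
By Section 2.2, the problem is regular.

The point $(y,\max\{h,\eta g(y)\})$ lies in $Q_2$, so $d(x,Q_2)\le\eta g(y)$. Consequently, two functions from Step 2 that agree on $B(y,\eta g(y))$ give the same point $P_{Q_2}x$.

**Step 4: the resisting oracle.** We choose the tuples as the method runs. Write $n=kN+j$ with $1\le j\le N$, and $x_n=(y,h)$. The tuples of levels below $k$ are already fixed, so $P_k$ is known. Let $\pi$ be the projection of $Y$ onto $P_k$, and take $z_j=\pi y$ as entry $j$ of the tuple of level $k$. We claim that $P_{Q_2}x_n$ is the same for all choices of the later entries and tuples.

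Put $U=\{y'\in Y:\|\pi y'-z_j\|\le\varepsilon\}$. By Lemma 6.1(ii), the values of $g$ on $U\cap P_k$ are already fixed, and $v_k\notin U$ whatever the later choices are. A point $y'\in U\setminus P_k$ is of one of two kinds.

- It lies in a branch attached at some $v\in E\cap U$. Then $g(y')=g(v)+\Lambda d(y',v)$.
- It is joined to $P_k$ through the origin of $P_k$. Then $g(y')$ depends only on the earlier levels.

So $g$ is already fixed on $U$.

Next let $y'\in B(y,\eta g(y))$ with $\pi y'\ne\pi y$. By (∗) and the Lipschitz bound on $g$,
$$d(y,\pi y)+d(\pi y,\pi y')\le\eta g(y)\le\eta t_k^2+d(y,\pi y).$$
Therefore
$$\|\pi y'-z_j\|\le\frac{\eta t_k^2}{\ell_k\varphi_k}=\frac{\eta\kappa t_k^3}{\ell_k^2}\le\varepsilon .$$
Thus $B(y,\eta g(y))\subseteq U$, and Step 3 proves the claim.

Answer the query with this common projection and with $P_{Q_1}x_n=(y,0)$. The recursion defines all the tuples, and hence one regular problem consistent with every answer. Finally, $\pi y\ne v_k=\pi\bar y$, so (∗) gives
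$$d(x_n,\bar x)\ge d(v_k,\bar y)\ge t_{k+1}=t_{\lceil n/N\rceil}.\qquad\square$$

**Theorem 6.3.** *(i) Let $D\ge3$ be an integer and $s\ge D$. There are $c>0$ and a compact Hadamard space with $\dim X\le D$ and $\dim_PX\le s$ in which every deterministic method has a regular problem (6.1) satisfying*
$$d(x_n,\bar x)\ge c\,e^{-9n/(Ds)}\qquad(n\ge1).$$

*(ii) There is a compact Hadamard space of geometric dimension three in which every deterministic method has a regular problem (6.1) satisfying $d(x_n,\bar x)\ge(n+1)^{-2}$ for all $n\ge1$.*

*Proof.* (i) Take $b=\lfloor(D-1)/2\rfloor\ge D/4$, $\beta=4^{-b/(s-1)}$, $t_k=\beta^k$ and $A=(1-\beta)^{-2}$. Proposition 6.2 gives the dimension bounds and $d(x_n,\bar x)\ge\beta\,4^{-n/(b(s-1))}$. Now use $b(s-1)\ge Ds/6$ and $6\log4<9$.

(ii) Take $b=1$ and $t_k=(k+1)^{-2}$. Then $\ell_k\ge\frac12(k+1)^{-3}$, so Proposition 6.2 applies with $A=4$. $\square$

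**Remark 2.** For (6.1), a sweep and its output account for three of the points $x_n$. Let $3\le D\le s$, and consider regular problems in all spaces with $\dim X\le D$ and $\dim_PX\le s$. By Theorems 4.3(ii) and 6.3(i), the best worst-case linear factor per sweep lies between $e^{-27/(Ds)}$ and $e^{-1/(185Ds)}$.

## 7 Examples

**Example 7.1.** Conditions (1.3) alone do not give convergence to a minimizer. On $X=\mathbb R$ take
$$f_1(x)=\tfrac12(x-1)^2,\qquad f_2(x)=\tfrac12(x+1)^2,\qquad f_3(x)=\tfrac12x^2 .$$
Then $C=C_3=\{0\}$, and $\partial f_3$ is metrically subregular on $\mathbb R$. With $r_n=1$ and $\delta_n=0$, all hypotheses of [17, Theorem 6.3] hold. However, $x_{n+1}=(x_n-1)/8$, so $x_n\to-1/7\notin C$.

**Example 7.2.** Subregularity of the sum does not make (1.2) linearly convergent, even with a common minimizer. Consider (6.1) in $\mathbb R^2$ with the classical tangent pair
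$$Q_1=\{(u,t):t\le0\},\qquad Q_2=\{(u,t):t\ge u^2\}.$$
The unit disc is invariant under $P_{Q_2}$, and $u^2-t$ is $3$-Lipschitz on it. Hence, on this disc,
$$3f(u,t)\ge t_++(u^2-t)_+\ge\max\{u^2,|t|\}\ge\tfrac12(u^2+t^2).$$
So $\partial f$ is metrically subregular near the solution $0$.

Let $u>0$ and $0\le t\le u^2$. The first resolvent preserves these inequalities and does not change $u$. For the second, write $(u,t)=(v,v^2)+\lambda(2v,-1)$, where $(v,v^2)=P_{Q_2}(u,t)$. Then $v>0$ and $0\le\lambda\le v^2$. The new point satisfies the same inequalities, and its first coordinate $u'$ lies in $[v,u]$. Thus $u\le u'(1+2u'^2)$, which gives $u'^{-2}\le u^{-2}+4$.

Starting from $x_0=(1,0)$, the exact iteration therefore has $\|x_n\|\ge(4n+1)^{-1/2}$ for every choice of steps. The centred algorithm converges linearly on this problem, by Theorem 4.3(ii).

## 8 Conclusions and Remarks

In a Hadamard space of finite packing dimension, with all summands but one Lipschitz near the solution, Hölder subregularity of $\partial f$ suffices for a cyclic resolvent method to converge linearly. No summand needs to determine the solution set. Under metric subregularity, and for $3\le D\le s$, the optimal worst-case exponent for deterministic methods has order $1/(Ds)$. Theorem 6.3(ii) shows that the result cannot extend to all Hadamard spaces; in that generality we obtain only the cases covered by Theorem 3.3.

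We have not determined whether randomization improves the exponent, or in which singular spaces approximate centres can be computed efficiently.
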